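# Conditional quantum advantage for learning shallow convolutional networks with random integer weights from classical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known quantum speedup for learning periodic neurons needs quantum example states, and it is unclear how to obtain these from data. Under cryptographic assumptions, we prove superpolynomial speedups in which the quantum and classical learners receive the same classical examples. Our targets are one-hidden-layer networks with one circular convolutional filter of prime length $d$, whose entries are independent uniform integers in $[-d^3,d^3]$. On Gaussian inputs, a quantum algorithm learns most such networks in polynomial time, for any unknown, suitably Lipschitz activation with inverse-polynomial or larger average curvature. When the activation is a cosine plus a quadratic and the labels carry bounded zero-mean noise, no classical polynomial-time algorithm can do the same. This lower bound assumes the hardness of learning with errors with quasi-polynomial modulus, and the subexponential hardness of recovering an integer signal from its autocorrelation. For a second, specially chosen architecture with independent random weights, we replace the latter assumption by the subexponential hardness of factoring RSA moduli. Both separations also hold for logistic inputs and for generalized Gaussian inputs with even shape parameter.

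## I. Introduction

Neural networks are trained on classical data and deployed on classical hardware. A quantum computer would fit most easily into this pipeline if it could read an ordinary training set and return ordinary weights that no efficient classical method can find. Whether this is possible for simple networks and standard input distributions is a basic question in quantum learning theory.

Lewis, Gilboa and McClean [1] studied periodic neurons, which resist gradient methods [2]. They gave a quantum algorithm for Gaussian, generalized Gaussian and logistic inputs. Their learner accesses a coherent superposition of labeled examples, and they identify the origin of this state as an unresolved issue. Loading it from a data set can erase the speedup. Preparing it with a circuit for the target also gives a classical learner query access, which their lower bounds do not cover. They further ask whether their lower bounds extend beyond gradient methods and correlational statistical queries.

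Simply dropping the quantum examples does not help. Learning noisy periodic neurons or one-hidden-layer ReLU networks from Gaussian examples is as hard as lattice problems [3,4], and those reductions apply to quantum learners too. (A preliminary draft [5] claims a quantum algorithm for such lattice problems. Nothing below depends on that claim.)

Separations from classical examples are known, but their targets compute discrete cube roots, discrete logarithms or related cryptographic functions, or are defined by quantum computations [6–9]. Some can be compiled into networks whose weights encode modular arithmetic. Networks with random weights are known to be classically hard under adversarially chosen input distributions [10], but that result supplies no quantum learner. We are led to the following question.

> *Can a quantum computer learn shallow networks with random weights, from classical examples with natural inputs, superpolynomially faster than every classical algorithm?*

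We give a conditional positive answer. The architecture is a single convolutional filter followed by an activation and average pooling, variants of which are studied in [11,12]. Our filter is circular, has prime length $d$, and has independent uniform integer entries of $O(\log d)$ bits. On Gaussian inputs, our quantum learner handles any suitably Lipschitz activation whose average curvature is not too small.

Our classical lower bound concerns a cosine activation plus a quadratic term, with bounded label noise, and covers all polynomial-time algorithms. It assumes the classical hardness of learning with errors (LWE) [13] and the subexponential hardness of integer phase retrieval [14,15]. We also give a less canonical architecture for which LWE and the subexponential hardness of factoring suffice. To our knowledge, these are the first superpolynomial quantum speedups from classical examples for one-hidden-layer networks with independent random weights.

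The algorithm's number-theoretic step is due to Howgrave-Graham and Szydlo [15], building on [16] and made rigorous with [17], and we claim no novelty for it. The lower bound uses the lossy-sampling idea of Goldwasser, Kalai, Peikert and Vaikuntanathan [19], a conversion of LWE samples to continuous inputs as in [20], and the Goldreich–Levin method [21,22]. Our contribution is to show that the examples of these networks expose a number-theoretic instance that suffices for learning, and that they give a classical algorithm almost no further help in solving it.

## II. Results

### A. Problem definition

Let $d$ be an odd prime, with indices taken modulo $d$. For a filter $w\in\mathbb Z^d$ and an activation $\sigma$, define

$$f_{w,\sigma}(x)=\frac1d\sum_{j=0}^{d-1}\sigma\big((w\star x)_j\big),\qquad (w\star x)_j=\sum_{i=0}^{d-1}w_i\,x_{i+j}.\tag{1}$$

A *random filter* is uniform on $\{-d^3,\dots,d^3\}^d$. Inputs are *natural* if their coordinates are i.i.d. with mean zero and unit variance, and are Gaussian, logistic, or generalized Gaussian with a fixed even shape parameter.

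The learner receives independent classical pairs $(x,y)$ with $\mathbb E[y\mid x]=f(x)$, where $f$ is the target. It outputs a classical circuit $h$, whose *error* is $\mathbb E[(h(x)-f(x))^2]$. The hypothesis need not be a network.

### B. Classical hardness

The hard activation is

$$\sigma_\mu(t)=\cos(2\pi d\,t)+\mu t^2,\tag{2}$$

where $\mu$ and $1/\mu$ are at most polynomial in $d$. Integer phase retrieval is the problem of recovering a random filter from its autocorrelation $c_k=\sum_i w_iw_{i+k}$. Its version with $\pm1$ entries is the bit retrieval problem of crystallography [14]. The fastest known method starts by factoring an integer with $\Theta(d\log d)$ bits.

**Theorem 1** (Informal version of Theorem 4). *Assume that LWE with quasi-polynomial modulus is classically hard, and that integer phase retrieval is subexponentially hard. Take a random filter, activation $\sigma_\mu$, natural inputs, and the zero-mean label noise of Appendix B, which has magnitude at most $2$. Then no classical polynomial-time learner reaches error $0.49/d$ with probability $1/2$.*

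Ignoring the cosine altogether gives error about $0.5/d$, so classical learners capture almost none of the periodic part. For $\mu=d^{-10}$, that part is all but a vanishing fraction of the target in $L^2$ norm. For $\mu=20d^2$, the hard activation is strongly convex.

The noisy labels suffice to answer efficiently computable correlational queries to inverse-polynomial tolerance. The theorem therefore also covers polynomial-time learners that use only such queries on noise-free data.

### C. Quantum algorithm

Define the *average curvature* of $\sigma$ by

$$\kappa=\mathbb E\big[\sigma(\|w\|Z)(Z^2-1)\big],\qquad Z\sim\mathcal N(0,1).\tag{3}$$

For smooth $\sigma$, this equals $\|w\|^2\,\mathbb E[\sigma''(\|w\|Z)]$.

**Theorem 2** (Informal version of Theorem 5). *For all but a $\delta$ fraction of filters, a quantum algorithm learns $f_{w,\sigma}$ to error $\epsilon$ from classical Gaussian examples in time $\mathrm{poly}(d,1/\epsilon,1/\delta)$. The activation may be unknown, provided that it obeys the Lipschitz-type condition (4) with a polynomial constant and that $|\kappa|\ge1/\mathrm{poly}(d)$. Any zero-mean noise of polynomially bounded conditional variance is allowed. For $\sigma_\mu$, the same holds for all natural inputs.*

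This theorem needs no computational assumption. Together with Theorem 1, it gives a superpolynomial separation. With a bounded variant of $\sigma_\mu$ and Gaussian inputs, the separation also holds for $\pm1$ labels (Corollary 1).

Integer phase retrieval has been studied less than factoring. We can avoid it by using a single cosine neuron with a linear convolutional skip branch.

**Theorem 3** (Informal version of Theorem 6). *Consider the architecture of Eq. (7), with independent uniform integer weights, natural inputs and inverse-polynomial Gaussian label noise. A quantum algorithm learns the target exactly in polynomial time with probability at least $1-d^{-3}$. Assume that LWE with quasi-polynomial modulus is classically hard, and that factoring RSA moduli is subexponentially hard. Then no classical polynomial-time algorithm reaches error $0.49$ with that probability.*

## III. Discussion

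Under the stated assumptions, a quantum advantage for shallow networks requires neither quantum examples nor a restriction on the classical learner. The examples and the hypothesis are classical, and the weights are polynomially bounded. The only quantum subroutine is Shor's algorithm [18]. In network (1), the integer to be factored arises from weight sharing and quantization.

These results have limits. The gap is not fully exponential, because factoring takes subexponential time classically. The hard activations contain a rapidly oscillating term, and we prove no separation for ReLU. The skip branch in Theorem 3 contains a fixed filter chosen to imitate carries in binary multiplication.

Several questions remain. Does Theorem 1 hold with small independent noise? This appears to need a leakage-resilience theorem for ring-LWE. Can Theorem 2 be extended to several filters or to greater depth? Finally, can network (1) itself be proved hard from LWE and factoring?

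## IV. Methods

### A. Classical hardness

For the activation $\sigma_\mu$, the quadratic part of the network depends on $w$ only through its autocorrelation $c$. Given $c$, we wish to run a learner and recover $w$. The obstacle is that the periodic part of each label also depends on $w$.

We first replace the average of $d$ cosines by one cosine at a random position, which preserves the conditional mean. Next, LWE lets us replace the inputs by pseudorandom inputs on which this cosine depends on only $d^{\eta}$ bits of information about $w$, for any fixed $\eta>0$. We try every value of these bits. For the correct value the learner succeeds, and a shift of $w$ appears as a large Fourier coefficient of its hypothesis.

### B. Quantum algorithm

#### 1. Learning the filter

Correlations between $y$ and the products $x_0x_k$ determine $c$ after rounding. Put $\zeta=e^{2\pi i/d}$ and $\alpha=\sum_iw_i\zeta^i$. Then $c$ determines $\alpha\bar\alpha$, and factoring its norm reveals its prime ideal factors. Once the ideal $(\alpha)$ is guessed, the Gentry–Szydlo algorithm recovers $\alpha$ up to a root of unity. For most filters, a divisor bound leaves only polynomially many guesses.

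#### 2. Learning the activation function

For a fixed filter, the network is linear in $\sigma$. We fit a piecewise linear activation for each candidate filter and return the best fit.

## Data Availability

This work is theoretical and uses no data sets.

# Appendices

## Appendix A: Preliminaries

We write $\mathrm{negl}$ for a quantity of size $d^{-\omega(1)}$. Classical algorithms are randomized circuits and may be nonuniform. Algorithms read polynomially many bits of each real number. We suppress exponentially small errors in numerical evaluation and sampling.

### 1. Hardness assumptions

All three assumptions concern classical circuits only.

**Assumption 1** (LWE). Let $q=2^{\lceil(\log_2\ell)^2\rceil}$. Let $\chi$ be the discrete Gaussian of width $\ell$, truncated to $[-\ell^2,\ell^2]$. Draw $s\in\mathbb Z_q^\ell$ uniformly. Polynomial-size circuits have advantage $\ell^{-\omega(1)}$ in distinguishing uniform pairs from independent pairs $(b,\langle s,b\rangle+e\bmod q)$, where $b$ is uniform and $e\sim\chi$.

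**Assumption 2** (Integer phase retrieval). For some $\eta>0$ and all large primes $d$, no circuit of size $2^{d^\eta}$, given the autocorrelation of a random filter, finds an integer vector with that autocorrelation with probability at least $1/4$.

**Assumption 3** (Factoring). For some $\eta>0$ and all large $n$, no circuit of size $2^{n^\eta}$ factors the product of two independent uniform $n$-bit primes with probability at least $1/4$.

Assumption 2 permits some easy instances, such as those for which $\alpha$ has prime norm.

### 2. Cyclotomic integers

Let $\mathcal O=\mathbb Z[\zeta]$, and write $N$ for the norm of an ideal or element. The map $w\mapsto\alpha(w)=\sum_iw_i\zeta^i$ sends $\mathbb Z^d$ onto $\mathcal O$, and its kernel consists of the constant vectors. One prime ideal has norm $d$. Every other prime ideal has norm a prime power congruent to $1$ modulo $d$, and at most $d-1$ prime ideals share a norm. By Kronecker's theorem, an element of $\mathcal O$ with absolute value $1$ in every embedding has the form $\pm\zeta^j$.

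**Fact 1** ([18]; [25, Section 4.8]). The prime ideal factorization of a nonzero $\gamma\in\mathcal O$ can be computed in quantum polynomial time. One factors $N(\gamma)$, and then factors the $d$th cyclotomic polynomial modulo each prime found.

**Fact 2** ([17, Theorem 1.3]). Given an ideal $\mathfrak a\subseteq\mathcal O$ and a totally positive $\gamma$ with $\mathfrak a\bar{\mathfrak a}=(\gamma)$, a deterministic polynomial-time algorithm decides whether some $v$ satisfies $\mathfrak a=(v)$ and $v\bar v=\gamma$. If so, it finds one.

**Fact 3** (Brun–Titchmarsh [23]). For $t>d$, at most $2t/((d-1)\log(t/d))$ primes up to $t$ are congruent to $1$ modulo $d$.

## Appendix B: Detailed problem statement

Let $\mathcal D$ be a natural input distribution on $\mathbb R^d$, with marginal density $\rho$. In each case, $\rho$ is an even, efficiently computable Schwartz function with at least exponentially decaying tails.

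Put $\mathcal W_B=\{-B,\dots,B\}^d$. For $L\ge1$, call $\sigma$ *$L$-regular* if

$$|\sigma(0)|\le L,\qquad|\sigma(t)-\sigma(t')|\le L(1+|t|+|t'|)\,|t-t'|.\tag{4}$$

This implies $|\sigma(t)|\le2L(1+t^2)$. ReLU is $1$-regular, and $\sigma_\mu$ is $(2\pi d+\mu)$-regular.

Whenever $\mu$ appears, it is known and satisfies $d^{-C}\le\mu\le d^C$ for a fixed constant $C$. Expanding the squares gives $f_{w,\sigma_\mu}=R_w+\mu Q_c$, where

$$R_w(x)=\frac1d\sum_j\cos\big(2\pi d\,(w\star x)_j\big),\qquad Q_c(x)=\frac1d\sum_{i,l}c_{i-l}\,x_ix_l.\tag{5}$$

The labels used in the lower bound are

$$y=\xi+\mu Q_c(x),\qquad\xi\in\{-1,1\},\qquad\mathbb E[\xi\mid x]=R_w(x).\tag{6}$$

In other words, the periodic part is rounded to one bit without bias. Thus $\mathbb E[y\mid x]=f_{w,\sigma_\mu}(x)$, and the noise has magnitude at most $2$.

## Appendix C: Classical hardness

**Theorem 4** (Hardness). *Suppose Assumptions 1 and 2 hold. Let $w$ be uniform on $\mathcal W_{d^3}$, let $x\sim\mathcal D$, and let $y$ follow (6). Every polynomial-size classical learner, for all large primes $d$, reaches error at most $0.49/d$ with probability less than $1/2$. The probability is over $w$, the examples and the learner.*

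### 1. Simulating the examples

For $\theta\in[0,1)^d$, define $\mathrm{Lift}(\theta)=(\theta+k)/d$. Here the $k_i\in\mathbb Z$ are independent, with probabilities proportional to $\rho((\theta_i+k_i)/d)$. Restricting to $|k_i|\le d^2$ makes the sampling efficient and causes exponentially small error.

**Lemma 1.** *If $\theta$ is uniform, then $x=\mathrm{Lift}(\theta)$ is within negligible total variation distance of $\mathcal D$. Moreover, $d\langle u,x\rangle\equiv\langle u,\theta\rangle\pmod 1$ for all $u\in\mathbb Z^d$.*

*Proof.* The congruence holds by construction. The law of $\mathrm{Lift}(\theta)$ is that of $x\sim\mathcal D$ conditioned on $dx\equiv\theta$. By Poisson summation, $dx_i\bmod1$ has density $\sum_{m\in\mathbb Z}\hat\rho(dm)e^{2\pi im\theta_i}$. This is $1\pm\mathrm{negl}$ because $\hat\rho$ is a Schwartz function. Summing the errors over the $d$ coordinates proves the claim. ∎

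Let $\mathsf K(t)$, for $t\in[-1,1]$, be an efficiently samplable distribution such that

$$\mathrm{TV}\big(\mathsf K(t),\mathsf K(t')\big)\le\mathrm{poly}(d)\,|t-t'|.$$

A *cosine sample* for $w$ is a pair $(x,\xi)$ with $x\sim\mathcal D$ and $\xi\sim\mathsf K(\cos(2\pi d\langle w,x\rangle))$. The next result removes such samples from any algorithm that finds $w$, whatever side information it holds. Nothing in Lemma 1, Proposition 1 or Lemma 2 requires $d$ to be prime.

**Proposition 1.** *Suppose Assumption 1 holds. Fix $\eta>0$ and $B\le\mathrm{poly}(d)$. Let $\mathcal A$ be a polynomial-size circuit that takes a string $c$ and cosine samples, and outputs a list of vectors. For large $d$, there is a circuit $\mathcal A'$ of size at most $2^{d^\eta}$ such that, uniformly over $w\in\mathcal W_B$ and $c$,*

$$\Pr[w\in\mathcal A'(c)]\ \ge\ \Pr[w\in\mathcal A(c,\text{ cosine samples for }w)]-\mathrm{negl}.$$

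*Proof.* Set $\ell=\lceil d^{\eta/2}\rceil$, and take $q$ and $\chi$ from Assumption 1. Then $q=d^{\omega(1)}$ and $q^\ell=2^{O(d^{\eta/2}\log^2d)}$. Fix $w$ and $c$. We change the samples three times, each time altering the probability that $\mathcal A$ lists $w$ by a negligible amount.

*First*, generate each input as $x=\mathrm{Lift}((z+U)/q)$, with $z$ uniform on $\{0,\dots,q-1\}^d$ and $U$ uniform on $[0,1)^d$. Lemma 1 bounds the change.

*Second*, draw one uniform matrix $S\in\mathbb Z_q^{d\times\ell}$. For each sample, use $z=Sb+e\bmod q$, with fresh uniform $b\in\mathbb Z_q^\ell$ and $e\sim\chi^d$. A hybrid argument over the $d$ rows of $S$ shows that these vectors $z$ are jointly indistinguishable from uniform. A polynomial-size circuit with $w$ and $c$ hardwired can build the samples from the vectors $z$, run $\mathcal A$, and check whether $w$ is listed. The change is therefore negligible, uniformly in $w$ and $c$.

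*Third*, put $k=S^{\mathsf T}w\bmod q$. By Lemma 1,

$$d\langle w,x\rangle\equiv\frac{\langle k,b\rangle}{q}+\frac{\langle w,e+U\rangle}{q}\pmod1.$$

The last term has magnitude at most $dB(\ell^2+1)/q=\mathrm{negl}$. We may therefore draw $\xi$ from $\mathsf K(\cos(2\pi\langle k,b\rangle/q))$ instead. Over polynomially many samples, this costs negligible total variation distance.

The final experiment uses $w$ only through $k\in\mathbb Z_q^\ell$. The circuit $\mathcal A'$ draws $S$, runs the experiment for every value of $k$, and outputs the union of the lists. Its size is $q^\ell\,\mathrm{poly}(d)\le2^{d^\eta}$. ∎

### 2. Extracting the filter from a hypothesis

**Lemma 2.** *Let $m,B\le\mathrm{poly}(d)$ and $u_1,\dots,u_m\in\mathcal W_B$. Put $R(x)=\frac1m\sum_j\cos(2\pi d\langle u_j,x\rangle)$. Given a circuit $g$ with $\mathbb E_{\mathcal D}[(g-R)^2]\le0.49/m$, one can compute in polynomial time a list that contains some $u_j$ with probability $1-\mathrm{negl}$.*

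*Proof.* Clip $g$ to $[-1,1]$, which does not increase its error. From now on, take $x=\mathrm{Lift}(\theta)$ with $\theta$ uniform. By Lemma 1, the error changes negligibly.

The functions $\cos(2\pi\langle u_j,\theta\rangle)$ have nonnegative inner products and squared norms at least $1/2$. Hence $\mathbb E[R^2]\ge1/(2m)$, and

$$2\,\mathbb E[gR]\ \ge\ \mathbb E[R^2]-\mathbb E[(g-R)^2]\ \ge\ 0.01/m-\mathrm{negl}.$$

Let $G(\theta)=\mathbb E[g(\mathrm{Lift}(\theta))\mid\theta]$. Since $\mathbb E[gR]=\frac1m\sum_j\operatorname{Re}\hat G(u_j)$, some $j$ satisfies $|\hat G(u_j)|\ge\lambda:=1/(250m)$.

For a prefix $u\in\mathbb Z^r$, Parseval's identity gives

$$W(u):=\sum_{v\in\mathbb Z^{d-r}}|\hat G(u,v)|^2=\mathbb E\big[G(\theta,\phi)\,G(\theta',\phi)\cos(2\pi\langle u,\theta-\theta'\rangle)\big].$$

Here $\theta,\theta'\in[0,1)^r$ and $\phi\in[0,1)^{d-r}$ are independent and uniform. Evaluating $g$ on two independent lifts gives a bounded unbiased estimator of $W(u)$. Polynomially many evaluations thus estimate $W(u)$ within $\lambda^2/4$, with exponentially small failure probability.

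Start from the empty prefix. Extend each surviving prefix by every integer in $[-B,B]$, and keep the extensions whose estimate is at least $\lambda^2/2$. Each survivor has $W\ge\lambda^2/4$, and the values of $W$ at a given length sum to at most $1$. Hence at most $4/\lambda^2$ prefixes survive at each length. Every prefix of $u_j$ has $W\ge\lambda^2$, so $u_j$ survives to the end. ∎

*Proof of Theorem 4.* Suppose a learner succeeds with probability at least $1/2$ for infinitely many primes $d$. Let $\mathsf K(t)$ be the distribution on $\{-1,1\}$ with mean $t$. We build a circuit $\mathcal A$ that receives the autocorrelation $c$ and cosine samples for $w$.

For each sample $(x,\xi)$, choose a uniform $J\in\mathbb Z_d$ and set $x'_i=x_{i-J}$. Then $x'\sim\mathcal D$ is independent of $J$, and $(w\star x')_J=\langle w,x\rangle$. It follows that $\mathbb E[\xi\mid x']=R_w(x')$. So the pair $(x',\xi+\mu Q_c(x'))$ has exactly the law (6).

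Run the learner on these pairs to obtain $h$, and apply Lemma 2 to $g=h-\mu Q_c$ with $m=d$. If the learner succeeds, the resulting list contains a cyclic shift of $w$, except with negligible probability. Output all cyclic shifts of the listed vectors. Then $\mathcal A$ lists $w$ with probability at least $1/2-\mathrm{negl}$.

Take $\eta$ from Assumption 2, and apply Proposition 1 with exponent $\eta/2$. Given only $c$, run $\mathcal A'$ and return a listed vector with autocorrelation $c$. This circuit has size at most $2^{d^\eta}$ and succeeds with probability at least $1/2-\mathrm{negl}$, contradicting Assumption 2. ∎

## Appendix D: Quantum algorithm

**Theorem 5** (Guarantee). *Let $d$ be an odd prime, $B\ge d^3$ an integer, $L\ge1$, and $\epsilon,\delta\in(0,1)$. There are a set $\mathcal G\subseteq\mathcal W_B$ of density at least $1-\delta$ and a quantum algorithm running in time $\mathrm{poly}(d,B,L,1/\epsilon,1/\delta)$ with the following property.*

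*Let $w\in\mathcal G$ and let $\sigma$ be $L$-regular. Suppose that $\mathbb E[y\mid x]=f_{w,\sigma}(x)$ and $\mathrm{Var}(y\mid x)\le L^2$, and that either*

*(a) $\mathcal D$ is Gaussian and $|\kappa|\ge1/L$, or*

*(b) $\mathcal D$ is natural, $\sigma=\sigma_\mu$, and $d$ is sufficiently large.*

*Then, with probability at least $1-\delta$, the algorithm outputs a network $f_{w',\sigma'}$ of error at most $\epsilon$.*

Every statistic estimated below has variance at most $\mathrm{poly}(d,B,L)$. By Chebyshev's inequality and a union bound, polynomially many examples give all the stated accuracies with probability at least $1-\delta/2$. Each stage uses fresh examples. We amplify the calls to Fact 1 so that their total failure probability is at most $\delta/2$.

### 1. Counting divisors

For nonzero $\alpha\in\mathcal O$, let $\tau(\alpha)$ be the number of ideals dividing $(\alpha)$.

**Lemma 3.** *There is a bound $\Delta=(d\log B/\delta)^{O(1)}$ such that, for all but a $\delta$ fraction of $w\in\mathcal W_B$, either $\alpha(w)=0$ or $\tau(\alpha(w))\le\Delta$.*

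*Proof.* Put $r=\lfloor B/d^2\rfloor\ge d$ and $X=r^{d-1}$. Every conjugate of $\alpha=\alpha(w)$ has absolute value at most $dB<2rd^3<r^5$. Hence $N(\alpha)<X^5$. Let $\tau_X(\alpha)$ count the divisors of norm at most $X$.

*Step 1: divisibility by a fixed ideal.* Let $\mathfrak b$ be a nonzero ideal with $N\mathfrak b\le X$. The lattice $\Lambda=\{z\in\mathbb Z^d:\alpha(z)\in\mathfrak b\}$ has index $N\mathfrak b$. The set $\{0,\dots,r\}^{d-1}\times\{0\}$ has more than $X$ elements, so two of them differ by some $z\in\Lambda$. This vector satisfies $\|z\|_\infty\le r$ and $\alpha(z)\ne0$.

The first $d-1$ cyclic shifts of $z$ map to the linearly independent elements $\zeta^j\alpha(z)$. Together with the all-ones vector, they give $d$ independent vectors in $\Lambda$ with entries bounded by $r$. Rounding coordinates in this basis shows that every coset of $\Lambda$ in $\mathbb Z^d$ has a representative with entries bounded by $dr/2$.

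The translates of $\Lambda\cap\mathcal W_B$ by these representatives are disjoint. They lie in a box with at most $(2B+1+dr)^d$ integer points. Therefore

$$\Pr[\alpha\in\mathfrak b]\le\frac1{N\mathfrak b}\Big(1+\frac{dr}{2B+1}\Big)^d\le\frac{\sqrt e}{N\mathfrak b}.$$

*Step 2: the mean number of small divisors.* By Step 1 and the Euler product,

$$\mathbb E[\tau_X(\alpha)]\le\sqrt e\prod_{N\mathfrak p\le X}\Big(1-\frac1{N\mathfrak p}\Big)^{-1}\le\sqrt e\,\exp\Big(2\sum_{N\mathfrak p\le X}\frac1{N\mathfrak p}\Big).$$

We split the last sum into three parts.

- Norms up to $d^2$ contribute at most $1/d+(d-1)\sum_{k\le d}1/(kd)\le\log d+O(1)$.
- Norms that are proper prime powers above $d^2$ contribute $O(1)$. Indeed, there are $O(\sqrt t)$ perfect powers up to $t$, so the reciprocals of those above $d^2$ sum to $O(1/d)$.
- For $t\ge d^2$, the bound in Fact 3 is at most $4t/((d-1)\log t)$. By partial summation, prime norms above $d^2$ contribute at most $4\log\log X+O(1)$.

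Hence $\mathbb E[\tau_X(\alpha)]=O(d^2\log^8X)$.

*Step 3: all divisors.* We group prime factors as in [24]. Suppose $\alpha\ne0$. Since $N(\alpha)<X^5$, at most four prime factors, counted with multiplicity, have norm above $X$. Place each remaining factor in its own group, and merge two groups whenever their product has norm at most $X$.

When no merge is possible, any two groups have a product of norm above $X$. So there are at most nine groups. Every divisor of a group is counted by $\tau_X(\alpha)$. The divisor function is submultiplicative, which gives

$$\tau(\alpha)\le2^4\,\tau_X(\alpha)^9.$$

Markov's inequality for $\tau_X$, together with $\log X\le d\log B$, completes the proof. ∎

Let $\mathcal G$ be the set of filters satisfying the conclusion of Lemma 3.

### 2. Learning the filter

**Lemma 4.** *Under the hypotheses of Theorem 5, suppose $w$ has at least three nonzero entries. Then one can classically compute, in polynomial time, a list of $dB^2$ vectors that contains its autocorrelation $c$.*

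*Proof.* We try every value of $c_0=\|w\|^2\in\{1,\dots,dB^2\}$.

In case (a), let $u$ be a unit vector. Decomposing $x$ along $u$ and its orthogonal complement gives

$$\mathbb E\big[\sigma(\|w\|\langle u,x\rangle)(xx^{\mathsf T}-I)\big]=\kappa\,uu^{\mathsf T}.$$

Averaging over the shifts of $w/\|w\|$, we obtain

$$m_k:=\mathbb E\big[y\,(x_0x_k-\mathbf 1_{k=0})\big]=\frac{\kappa\,c_k}{d\,c_0}.$$

Thus $c_k=c_0m_k/m_0$, where $|m_k|\le|m_0|$ and $|m_0|\ge1/(dL)$. Estimate each $m_k$ within $1/(10d^2B^2L)$. Each ratio $m_k/m_0$ is then known within $0.4/(dB^2)$. For the correct $c_0$, rounding recovers every $c_k$.

In case (b), let $k\ne0$. Independence and (5) give

$$\mathbb E[y\,x_0x_k]=\frac{2\mu c_k}{d}+\mathbb E[R_w(x)\,x_0x_k].$$

Every shift of $w$ has a nonzero entry outside positions $0$ and $k$. Integrating over that coordinate bounds the last term by $\sup_{m\ne0}|\hat\rho(dm)|=\mathrm{negl}$, where $m$ ranges over integers. An estimate within $\mu/(2d)$ therefore determines $c_k$. ∎

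**Lemma 5.** *Under the hypotheses of Theorem 5, a list of filters in $\mathcal W_B$ that contains $w$ can be computed in quantum polynomial time.*

*Proof.* First list all constant filters and all filters with at most two nonzero entries. We may now assume that $w$ is neither, so $\alpha=\alpha(w)\ne0$ and $\tau(\alpha)\le\Delta$. For each candidate $c$ from Lemma 4, carry out these steps.

1. Form $\gamma=\sum_kc_k\zeta^k$, and factor $(\gamma)$ using Fact 1.
2. Enumerate the divisors $\mathfrak a$ of $(\gamma)$. Apply Fact 2 to each one that satisfies $\mathfrak a\bar{\mathfrak a}=(\gamma)$.
3. For each returned $v$, list every $w'\in\mathcal W_B$ with $\alpha(w')\in\{\pm\zeta^jv:0\le j<d\}$.

For the correct $c$, we have $\gamma=\alpha\bar\alpha$, which is totally positive and has at most $\Delta^2$ ideal divisors. Each element of $\mathcal O$ has at most $2B+1$ preimages in $\mathcal W_B$, and these differ by constant vectors. The procedure therefore finishes within a known polynomial time bound. We stop every run that exceeds this bound or meets an invalid input.

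When $\mathfrak a=(\alpha)$, Fact 2 returns $v$ with $(v)=(\alpha)$ and $v\bar v=\alpha\bar\alpha$. Then $\alpha/v$ lies in $\mathcal O$ and has absolute value $1$ in every embedding. Hence $\alpha=\pm\zeta^jv$ for some $j$, and $w$ is listed. ∎

### 3. Learning the activation function

*Proof of Theorem 5.* Let $\tilde\sigma$ interpolate $\sigma$ linearly on a grid of spacing $s$ in $[-T,T]$, and extend it by constants outside this interval. Inside, $|\sigma-\tilde\sigma|\le L(1+2T)s$. Outside, $|\sigma(t)-\tilde\sigma(t)|\le4L(1+t^2)$. With $t=\langle w,x\rangle$, Jensen's inequality gives

$$\mathbb E\big[(f_{w,\sigma}-f_{w,\tilde\sigma})^2\big]\le L^2(1+2T)^2s^2+\frac{16L^2}{T^2}\,\mathbb E\big[t^2(1+t^2)^2\big].$$

The last expectation is at most $\mathrm{poly}(d,B)$. Choosing first $T$ and then $1/s$ polynomially large makes the bound at most $\epsilon/2$.

Let $\psi_1,\dots,\psi_M$ be the interpolation basis functions, which take values in $[0,1]$. The coefficients of $\tilde\sigma$ in this basis are bounded by $H=2L(1+T^2)$. For a filter $w'$ listed by Lemma 5 and $\beta\in[-H,H]^M$, put $h=\sum_r\beta_rf_{w',\psi_r}$. Then

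$$\mathbb E\big[(h-f_{w,\sigma})^2\big]-\mathbb E\big[f_{w,\sigma}^2\big]=\beta^{\mathsf T}A\beta-2b^{\mathsf T}\beta,$$

where $A_{rr'}=\mathbb E[f_{w',\psi_r}f_{w',\psi_{r'}}]$ and $b_r=\mathbb E[y\,f_{w',\psi_r}]$.

For every listed $w'$, estimate all these entries by empirical means, to within $\epsilon/(20M^2H^2)$. The empirical objective is then uniformly within $0.15\epsilon$ of the true one. It is convex in $\beta$, since the empirical matrix is positive semidefinite.

Minimize it to accuracy $0.2\epsilon$ for each $w'$, and return the best network. Because $(w,\tilde\sigma)$ is feasible, the error is at most $0.5\epsilon+0.3\epsilon+0.2\epsilon=\epsilon$. ∎

**Corollary 1** (Binary labels). *Take Gaussian inputs, a random filter, and*

$$\sigma(t)=\tfrac12\cos(2\pi d\,t)+\tfrac12\min(1,t^2/d^8).$$

*Let $y\in\{-1,1\}$ have conditional mean $f_{w,\sigma}(x)$. For large primes $d$ and $w\ne0$, Theorem 5(a) applies with $L=\mathrm{poly}(d)$. Under Assumptions 1 and 2, no polynomial-size classical learner reaches error $0.12/d$ with probability $1/2$.*

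*Proof.* We have $1\le\|w\|\le d^{7/2}$, so a hidden unit saturates with probability $e^{-\Omega(d)}$. Also, $\mathbb E[\cos(aZ)(Z^2-1)]=-a^2e^{-a^2/2}$. Together these give $\kappa=\|w\|^2/d^8\pm e^{-\Omega(d)}$, which proves the first claim.

For the second claim, put $P_c=\min(1,Q_c/d^8)$. Outside an event of negligible probability, $f_{w,\sigma}=(R_w+P_c)/2$. In the proof of Theorem 4, use the label $\xi$ with probability $1/2$, and otherwise a random sign with mean $P_c(x')$. This simulates the examples up to negligible error.

A successful hypothesis $h$ gives $g=2h-P_c$ with $\mathbb E[(g-R_w)^2]\le0.48/d+\mathrm{negl}$. The rest of that proof is unchanged. ∎

## Appendix E: A separation from factoring

In this appendix $d=2n$, and indices do not wrap around. Draw $w,v\in\{0,1\}^n$ and $u\in\{-n^3,\dots,n^3\}^{2n-1}$ independently and uniformly. Pad $w$ with zeros to length $d$. The target is

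$$f(x)=\cos\big(2\pi d\langle w,x\rangle\big)+\mu\sum_{j=0}^{n-1}v_j\sum_{i=0}^{n-1}w_ix_{i+j}+\mu\sum_{j=0}^{2n-2}u_j\,(2x_j-x_{j+1}).\tag{7}$$

Its skip branch has two linear channels. One shares the filter of the cosine neuron, and the other has the fixed filter $(2,-1)$. Labels are $y=f(x)+\mathcal N(0,\nu^2)$, where $d^{-C}\le\nu\le d^C$.

**Theorem 6.** *Let $\mathcal D$ be natural and let $n$ be sufficiently large. Probabilities are over the weights, the examples and the algorithm.*

*(i) A quantum algorithm outputs $f$ exactly, with probability at least $1-\delta-2^{1-n}$, in time $\mathrm{poly}(n,1/\delta)$.*

*(ii) Under Assumptions 1 and 3, no polynomial-size classical learner reaches error at most $0.49$ with probability at least $1-n^{-3}$.*

*Proof.* Identify a vector with the polynomial that has those coefficients. The skip branch equals $\mu\langle c,x\rangle$, where now

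$$c(t)=w(t)v(t)+(2-t)u(t),\qquad\text{so that}\qquad c(2)=w(2)\,v(2).$$

*Part (i).* The distribution $\mathcal D$ and the cosine term are both even, so $\mathbb E[yx]=\mu c$. Estimating this mean and rounding recovers $c$.

The integers $w(2)$ and $v(2)$ are independent and uniform in $[0,2^n)$. Both are nonzero except with probability at most $2^{1-n}$. Counting zero as having no divisors, each has at most $\sum_{k=1}^{2^n-1}1/k\le n$ divisors on average. By submultiplicativity and Markov's inequality, the probability that $c(2)$ is nonzero and has more than $2n^2/\delta$ divisors is at most $\delta/2$.

Factor $c(2)$ with Shor's algorithm, and list the binary expansions $w'$ of its positive divisors below $2^n$. The list contains $w$. By Lemma 1,

$$\mathbb E\big[(y-\mu\langle c,x\rangle)\cos(2\pi d\langle w',x\rangle)\big]=\tfrac12\,\mathbf 1_{w'=w}\pm\mathrm{negl}.$$

Estimates within $1/8$ therefore identify $w$, and the pair $(w,c)$ determines $f$. Polynomial time suffices to make the estimation and factoring steps fail with total probability at most $\delta/2$.

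*Part (ii).* Suppose such a learner exists for infinitely many $n$. With probability $\Omega(n^{-2})$, both $w(2)$ and $v(2)$ are $n$-bit primes. Conditioned on this event, they are independent uniform $n$-bit primes, and the learner fails with probability $O(1/n)$.

We are given their product $P=w(2)v(2)$. Let $P(t)$ be the polynomial of its binary digits. Since $P(t)-w(t)v(t)$ vanishes at $2$,

$$P(t)-w(t)v(t)=(2-t)\,u^*(t)$$

for an integer polynomial $u^*$ of degree at most $2n-2$. Comparing coefficients gives $|2u^*_j-u^*_{j-1}|\le n$, with $u^*_{-1}=0$. By induction, $|u^*_j|\le n$ for all $j$.

Draw $u'$ uniformly from $\{-n^3,\dots,n^3\}^{2n-1}$, and compute

$$c(t)=P(t)+(2-t)\,u'(t).$$

This step uses only $P$. The result is the skip branch of the network with weights $(w,v,u^*+u')$. For fixed $w$ and $v$, the law of $u^*+u'$ is within total variation distance $(2n-1)n/(2n^3+1)\le1/n$ of the uniform law on the box. The learner therefore succeeds on this network with probability $1-O(1/n)$.

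Take $\mathsf K(t)=\mathcal N(t,\nu^2)$. Given $c$, a cosine sample $(x,\xi)$ for $w$ yields the correctly distributed example $(x,\xi+\mu\langle c,x\rangle)$. Run the learner to obtain $h$, and apply Lemma 2 with $m=1$ to $g=h-\mu\langle c,x\rangle$. This lists $w$ with probability $1-O(1/n)$.

Finally, take $\eta$ from Assumption 3, and apply Proposition 1 with exponent $\eta/2$ to remove the cosine samples. For each listed $w'$, test whether $w'(2)$ is a nontrivial divisor of $P$. The resulting circuit has size at most $2^{n^\eta}$ and factors $P$ with probability $1-O(1/n)$. This contradicts Assumption 3. ∎
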